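# Linear Programs with No Small Exact Network Flow or Totally Unimodular Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dennis showed that every linear program can be built from sources, diodes and ideal transformers. He also suggested that network flow problems, which need no transformers, nearly exhaust the linear programs solvable by addition and subtraction. We show that this is false when generality is measured by exact modelling. We give a linear program with N variables and a parametric right-hand side that is solved by O(N) additions, subtractions and sign tests, and prove the following.

i) Every minimum-cost flow problem with linear costs, and every totally unimodular program, that models it exactly has size 2^Ω(N^{1/8}). Both the costs and the right-hand side of the model may depend affinely on the parameters.

ii) More generally, let a parallel real-number computation use arithmetic, sign tests and calls to totally unimodular programs, but no rounding or bit operations. If it solves the program exactly in T rounds of width W, then T(log W)² = Ω(N^{1/4}). For polynomial width this is sharp up to a factor log²N.

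iii) An integral polytope with an extended formulation of size 2N is not an affine image of a pointed box-TDI polyhedron of dimension 2^o(N^{1/8}), nor a Minkowski difference of two polytopes that are such images.

The bounds are unconditional. They do not cover approximate models, inputs of bounded precision, or networks containing resistors.

## CHAPTER ONE: Preface

### 1 - 1 Introduction

In Dennis's correspondence between programs and circuits [1], a general linear program needs ideal transformers. Without them one has a network of diodes and sources, which is a minimum-cost flow problem together with its dual. Section 8 - 2 of his thesis suggests that these networks come close to covering all linear programs that can be solved by adding and subtracting.

Can every such program be replaced by a somewhat larger network? The question has content only if the network is wired before the data are known. A parameter vector θ then sets the sources, and the answer is read from the currents and voltages.

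We show that the answer is no. It remains no if networks are replaced by arbitrary totally unimodular programs, if many of them are solved in sequence, and if arithmetic and comparisons are allowed between them.

The reason is easiest to see when only the current sources depend on θ. Fix θ and merge the nodes joined by conducting diodes. The sources attached to each merged group must add up to zero. If no single source vanishes at θ, the sources have therefore merged at least in pairs. Near θ, the network behaves like one with half as many variable sources.

Repeating this at nearby points exhausts the sources in logarithmically many steps. We construct a small linear program whose breakpoints are so thickly nested that it survives polynomially many steps. At the end the network responds smoothly at a point where the program has a corner.

### 1 - 2 Synopsis of Chapters

Chapter Two defines the networks and the computations allowed with them. Chapter Three introduces the hard program. Chapter Four proves the lower bound, its consequences and a nearly matching upper bound. Chapter Five discusses earlier work and the limits of the result. Appendix A verifies the properties of the program. Appendix B proves the theorem on totally unimodular matrices that replaces the merging of nodes.

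### 1 - 3 Notation

Logarithms are to base two, and ⟨x, s⟩ is the dot product. A subspace of R^m is *regular* if it is the kernel of a totally unimodular matrix. For a set G of coordinates, K[G] consists of the vectors of K that vanish outside G.

We use three standard facts [16, 19].

* **(R1)** If K is regular, so are K^⊥, K[G], and the projection of K on any set of coordinates.
* **(R2)** Every vector ξ of a regular subspace is a positive combination of vectors of that subspace which have entries 0, ±1 and *conform* to ξ. This means that their nonzero entries have the same signs as the corresponding entries of ξ.
* **(R3)** A linear program with a totally unimodular matrix and an integer right-hand side has an integer optimum whenever it has an optimum.

## CHAPTER TWO: Computing with Networks

### 2 - 1 The Network Problem

Let L ⊂ R^m be regular, and let d, c ∈ R^m.

> **Network problem:** Find x and s with
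>
> x ∈ L + d, x ≥ 0, s ∈ L^⊥ + c, s ≥ 0, ⟨x, s⟩ = 0. (2 - 1)

One may think of x and s as diode currents and voltages, and of d and c as current and voltage sources. The solutions are the optimal pairs of two dual programs:

> **Primal:** Minimize ⟨c, x⟩ with x ∈ L + d, x ≥ 0.
>
> **Dual:** Minimize ⟨d, s⟩ with s ∈ L^⊥ + c, s ≥ 0.

A solution exists exactly when both are feasible. Primal feasibility depends only on d, and dual feasibility only on c.

Every linear program with a totally unimodular matrix takes this form after adding slack variables and splitting free ones. In particular, a diode-source network with m branches, or a capacitated flow problem with m arcs, is a network problem with O(m) coordinates.

The *standard solution* consists of the optimal x and the optimal s that minimize Σ 2^j x_j and Σ 2^j s_j. It is unique. Otherwise (R2), applied to the difference of two minimizers, would give a nonzero vector ξ with entries 0, ±1 and Σ 2^j ξ_j = 0. A method that works with any optimal solution works with the standard one, so it suffices to prove lower bounds for the latter.

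### 2 - 2 Polyhedra with Regular Faces

The *direction space* of a face is the span of the differences of its points. A polyhedron has *regular faces* if it has a vertex and all its direction spaces are regular. The primal constraint set above is an example, since its direction spaces have the form L[G].

Every pointed box-totally dual integral (box-TDI) polyhedron has regular faces [5]. This includes spanning tree, arborescence, matroid intersection and submodular flow polytopes. We place no limit on the number of facets.

### 2 - 3 Network Computations

**Definition:** A *network computation* of width W keeps a list of real numbers, initially 1, θ₁, …, θ_n. In each round it does one of the following.

a) It appends any number of real linear combinations of listed numbers.

b) It appends at most W products or quotients of pairs of listed numbers.

c) It tests the signs of at most W listed numbers.

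d) It appends the standard solution of a network problem with m ≤ W, whose d and c consist of listed numbers.

e) It minimizes a linear function with listed coefficients over a polyhedron with regular faces in R^m, m ≤ W. It appends an optimal vertex, chosen by any rule that depends only on the optimal face.

The choices made in a round, including the constants, the subspace and the polyhedron, may depend arbitrarily on the outcomes of earlier sign tests, and on nothing else. Divisors must be nonzero, and the programs in (d) and (e) must be solvable. After at most T rounds, a listed number chosen in the same way is returned.

Several independent programs can be solved in one round by taking their direct product.

## CHAPTER THREE: The Folding Program

### 3 - 1 Statement of the Program

Let n ≥ 2 and B = n². Start with y = θ ∈ R^n and carry out the following.

> **Folding procedure:** For i = 1, …, n − 1, and for each j > i, perform B times the replacement
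>
> y_j ← |2y_j − y_i|.

The replacements made for one value of i form *stage i*. There are N = Bn(n − 1)/2 replacements in all, so N = Θ(n⁴). Let f(θ) be the final value of y_n.

Give the result of the g-th replacement its own variable z_g. The replacement then reads z_g = |α_g|, where α_g is twice one earlier variable or parameter minus another.

> **Folding program:** Minimize Σ_g 8^{N−g} z_g
>
> with z_g ≥ α_g and z_g ≥ −α_g for g = 1, …, N.

Let v(θ) be its optimal value.

**Lemma 3 - 1:** For every θ, the folding procedure gives the unique optimal solution of the folding program.

The proof is in Appendix A. Thus O(N) additions, subtractions and sign tests solve the program. The solution is integral for integral θ, so denominators play no part in the lower bound.

### 3 - 2 Nested Breakpoints

Choose a table of odd integers q_ij, for i < j, with 0 < q_ij < 2^B. Define linear forms in θ by

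u_{1j} = θ_j,  u_{i+1,j} = 2^B u_{ij} − q_ij u_{ii} (j > i),  t_i = u_{ii}. (3 - 1)

The forms t₁, …, t_n are a system of coordinates.

**Definition:** For 0 ≤ k ≤ n − 1, let Z_k be the set of θ for which some table gives

t₁ > … > t_k > 0,  t_{k+1} = … = t_n = 0.

A *window of order k* is an open set that meets Z_k.

Since Z₀ = {0}, every neighborhood of the origin contains a window of order zero. The next two properties are also proved in Appendix A.

**Lemma 3 - 2:** Neither f nor v is differentiable at any point of Z_{n−1}.

**Lemma 3 - 3:** Let U be a window of order k ≤ n − 2, and let p be a nonzero polynomial of degree less than 2^{B−1}. Then U contains a point of Z_{k+1} at which p does not vanish.

Taking p = 1 shows that a window is also a window of every higher order up to n − 1. Hence every window contains a corner of f and of v.

## CHAPTER FOUR: The Lower Bound

### 4 - 1 Halving the Number of Sources

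The following theorem is proved in Appendix B.

**Theorem 4 - 1:** There is a constant C such that, with ℓ(m) = ⌈C log³(2m)⌉, the following holds. Let K ⊂ R^m be regular, and let φ be a linear map from K to a real vector space. Suppose φ vanishes on all integer ξ ∈ K with ‖ξ‖₁ ≤ ℓ(m). Then there is a set F of at most m/2 coordinates such that φ(ξ) = 0 whenever ξ ∈ K vanishes on F.

In sections 4 - 1 to 4 - 3, all sources are polynomials in θ of degree at most Δ. We assume

Δ(2m + 1)^{ℓ(m)} < 2^{B−1}, (4 - 1)

and put h = ⌊log m⌋ + 1.

Fix a vector w of m such polynomials. The *source count* τ(K) is the least number of nonzero components of a polynomial vector w′, of degree at most Δ, that satisfies ⟨w′, ξ⟩ = ⟨w, ξ⟩ identically in θ for every ξ ∈ K. Since τ(K) ≤ m, it becomes zero after h halvings.

**Lemma 4 - 1:** For every subspace K ⊂ R^m there is a nonzero polynomial p, of degree less than 2^{B−1}, with this property. If p(θ₀) ≠ 0, and K′ ⊂ K is a regular subspace orthogonal to w(θ₀), then τ(K′) ≤ τ(K)/2.

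*Proof:* Let w′ attain τ(K), and let G be its support. Consider the polynomials ⟨w′, ξ⟩ for integer vectors ξ on G with ‖ξ‖₁ ≤ ℓ(m). There are at most (2m + 1)^{ℓ(m)} of them. Let p be the product of the nonzero ones. Its degree is bounded by (4 - 1).

Let K″ be the projection of K′ on G. It is regular. For ξ ∈ K″, the polynomial φ(ξ) = ⟨w′, ξ⟩ vanishes at θ₀. If ξ is also integral with ‖ξ‖₁ ≤ ℓ(m), then φ(ξ) is identically zero, because p(θ₀) ≠ 0.

By Theorem 4 - 1, φ(ξ) depends only on the coordinates of ξ in a set F with |F| ≤ |G|/2. It can therefore be written as Σ_{j∈F} w″_j ξ_j, with each w″_j in the span of the components of w′. ∎

The polynomial p is fixed before θ₀ and K′ are known. This is what allows Lemma 3 - 3 to be applied.

### 4 - 2 Variable Costs

**Lemma 4 - 2:** Let X ⊂ R^m have regular faces. Suppose ⟨c(θ), x⟩ has a minimum on X for every θ in a window U of order k, where k + h ≤ n − 1. Then U contains a window of order k + h on which the optimal face is constant.

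*Proof:* Let Φ(θ) be the optimal face and K(θ) its direction space. Then K(θ) is regular and orthogonal to c(θ).

For θ′ ∈ U near θ we have Φ(θ′) ⊂ Φ(θ). Indeed, vertices that are not optimal stay so, and extreme rays of positive cost keep positive cost.

Measure source counts with w = c. Start at θ ∈ U ∩ Z_k, and shrink U about θ so that this inclusion holds throughout U. Take p from Lemma 4 - 1 for K(θ). By Lemma 3 - 3 there is θ′ ∈ U ∩ Z_{k+1} with p(θ′) ≠ 0. Then K(θ′) ⊂ K(θ) and

τ(K(θ′)) ≤ τ(K(θ))/2.

After h such steps we reach a point θ* ∈ Z_{k+h} with τ(K(θ*)) = 0. The cost is then constant on Φ(θ*) for every value of the parameters. Near θ* the optimal face is contained in Φ(θ*), so it equals Φ(θ*). ∎

### 4 - 3 Sources of Both Kinds

When d varies as well, the optimal faces are no longer nested. We freeze d for a while and use the following proximity property.

**Lemma 4 - 3:** Let (x⁰, s⁰) solve (2 - 1) with sources (d⁰, c), and let s be dual optimal with sources (d, c). If x⁰_j > ‖d − d⁰‖₁, then s_j = 0.

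*Proof:* Suppose s_j > 0. Since s⁰_j = 0, (R2) gives a vector ξ ∈ L^⊥ with entries 0, ±1 that conforms to s − s⁰ and has ξ_j = 1.

The vector s − εξ is feasible for small ε > 0, so ⟨d, ξ⟩ ≤ 0. Wherever ξ is negative, s⁰ is positive and x⁰ is zero. Hence

x⁰_j ≤ ⟨x⁰, ξ⟩ = ⟨d⁰, ξ⟩ ≤ ⟨d⁰ − d, ξ⟩ ≤ ‖d − d⁰‖₁,

a contradiction. ∎

**Theorem 4 - 2:** Suppose the network problem with sources d(θ), c(θ) is solvable throughout a window U of order k, where k + 2h(h + 2) ≤ n − 1. Then U contains a window of order k + 2h(h + 2) on which the standard solution is a fixed linear function of d(θ) and c(θ).

*Proof:* We treat s at a cost of h(h + 2) orders. The symmetry of (2 - 1) then gives x at the same cost.

*Step 1) Closing diodes.* We maintain a set P of coordinates such that every dual optimal solution vanishes on P throughout the current window. Initially P is empty. Let K_P consist of the vectors of L^⊥ that vanish on P, and measure source counts with w = d.

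Take p from Lemma 4 - 1 for K_P. Use Lemma 3 - 3 to choose a point θ₀ of the next order with p(θ₀) ≠ 0. Let X be the primal constraint set for d(θ₀). Shrink the window about θ₀ until ‖d(θ) − d(θ₀)‖₁ is less than every positive coordinate of every vertex of X.

The problem with sources (d(θ₀), c(θ)) is solvable throughout the window, since both of its sides are feasible. By Lemma 4 - 2 there is a smaller window, h orders higher, on which one vertex x⁰ of X is always optimal.

By Lemma 4 - 3 we may enlarge P to P′ = P ∪ supp x⁰. For ξ ∈ K_{P′},

⟨d(θ₀), ξ⟩ = ⟨x⁰, ξ⟩ = 0.

Lemma 4 - 1 therefore gives τ(K_{P′}) ≤ τ(K_P)/2.

After h repetitions, using h(h + 1) orders, we have τ(K_P) = 0. The dual objective is now constant on the feasible vectors that vanish on P. These vectors are therefore exactly the dual optimal solutions.

*Step 2) Selecting the standard solution.* Put

d′_j = 2^j + 2^{m+1} for j ∈ P,  d′_j = 2^j otherwise.

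The problem with sources (d′, c(θ)) is solvable, because d′ ≥ 0. Let s be dual optimal for it.

We claim that s vanishes on P. Otherwise compare it with a feasible s⁰ that does. By (R2) there is a vector ξ ∈ L^⊥ with entries 0, ±1, conforming to s − s⁰, which is nonnegative and nonzero on P. Then ⟨d′, ξ⟩ > 0, and s − εξ is a better feasible vector. This proves the claim. It follows that s is the standard dual solution for the true sources.

By Lemma 4 - 2, at the cost of h more orders, one vector x¹ is primal optimal for (d′, c(θ)) throughout the window. Then s vanishes on S = supp x¹.

Any ξ ∈ L^⊥ that vanishes on S satisfies ⟨d′, ξ⟩ = ⟨x¹, ξ⟩ = 0. No nonzero vector with entries 0, ±1 is orthogonal to d′, so (R2) forces ξ = 0. Thus s is the unique member of L^⊥ + c(θ) that vanishes on S. It is a fixed linear function of c(θ). ∎

### 4 - 4 The Main Theorem

**Theorem 4 - 3:** There is an absolute constant γ > 0 with the following property. Suppose a network computation with T ≥ 1 rounds and width W ≥ 2 returns f(θ) for all real θ in a neighborhood of the origin, or returns v(θ) for all such θ. Then

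**T (log W)² ≥ γn.**

*Proof:* Suppose T(log W)² < γn. Put h = ⌊log W⌋ + 1 and R = 2h(h + 2). For small enough γ, which forces n to be large, we have TR ≤ n − 1 and

(W + 2)^T (2W + 1)^{ℓ(W)} < 2^{B−1}. (4 - 2)

Indeed, the logarithm of the left side is O(γn + γ²n²), while B = n².

We show by induction that after t rounds there is a window of order tR on which:

1) all sign tests made so far have constant outcomes;
2) all listed numbers are ratios of polynomials of degree at most Δ_t = (W + 2)^t, with a common denominator D that is positive on the window.

This holds for t = 0. By (1), the next operation is the same throughout the window. There are five cases.

a) Linear combinations preserve (2).

b) Take as the new denominator D² times the numerators of all the divisors. These do not vanish on the window. All degrees are at most (W + 2)Δ_t. Shrink the window to a ball and, if necessary, change all signs to make the denominator positive.

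c) Apply Lemma 3 - 3 to the product of the nonzero numerators being tested, and take a small ball about the point obtained.

d) Multiplying all sources by D > 0 multiplies the standard solution by D. Apply Theorem 4 - 2 to the numerators. The new numbers again satisfy (2).

e) Apply Lemma 4 - 2 to the numerators of the costs. The returned vertex becomes constant.

The degree conditions follow from (4 - 2), and no case uses more than R orders.

After T rounds the returned number is a rational function without poles on a window. It is differentiable there. But the window meets Z_{n−1}, contradicting Lemma 3 - 2. ∎

### 4 - 5 Consequences

**Corollary 4 - 1:** Let a totally unimodular program with m variables in the form (2 - 1) have sources affine in θ and be solvable for all θ. Suppose f(θ) or v(θ) is its optimal value, or is an affine function of θ and its standard solution. Then m ≥ 2^Ω(N^{1/8}). In particular, this holds for diode-source networks.

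*Proof:* Such a model is a network computation with O(1) rounds and width O(m), and n = Θ(N^{1/4}). ∎

The function v is finite, convex, piecewise linear and positively homogeneous. It is therefore the support function of a polytope Π ⊂ R^n. The vertices of Π are gradients of v, so they are integer vectors. By duality, Π is a linear image of the constraint set of the dual folding program, which has 2N inequalities.

**Corollary 4 - 2:** Let the polytopes Q and Q′ be affine images of polyhedra with regular faces in R^m. If Π + Q = Q′, and in particular if Π = Q′, then m ≥ 2^Ω(N^{1/8}).

*Proof:* The function v is the difference of the support functions of Q′ and Q. Each is evaluated in O(1) rounds of width O(m). ∎

The bound also passes to zero-one quadratic programming, which is equivalent to the weighted maximum cut problem.

**Corollary 4 - 3:** There is δ > 0 such that, for all large r, every network computation that finds the exact maximum of a quadratic function over {0,1}^r from its real coefficients has T(log W)² ≥ r^δ.

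*Proof:* By Appendix A, v is the maximum of linear forms v_σ indexed by σ ∈ {±1}^N. The coefficients of v_σ are integers of O(N) bits. They are computed from σ by a Boolean circuit of size N^{O(1)}.

Give each wire a zero-one variable. Then v_σ(θ) is bilinear in θ and the output variables. For an AND gate with inputs a, b and output c, introduce the penalty ab − 2ac − 2bc + 3c. For a NOT gate, introduce (a + c − 1)². Each penalty is zero when the gate is correct and at least one otherwise.

Subtract a large constant multiple of the total penalty from the bilinear expression. For ‖θ‖_∞ < 1, the result has maximum v(θ), and its coefficients are affine in θ. Apply Theorem 4 - 3, padding with unused variables. ∎

### 4 - 6 One Network for Each Stage

**Theorem 4 - 4:** A network computation with O(n) rounds and width O(n³), whose only calls are to minimum-cost flow problems, solves the folding program.

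*Proof:* Consider the B replacements of one y_j in stage i, with t = y_i already known. Let a_k be the k-th result divided by 2^k. As in Lemma 3 - 1, these numbers are the unique minimizer of a sum Σ ω_k a_k with suitable positive weights, subject to a₀ = y_j and

a_k − a_{k−1} ≥ −t/2^k,  a_k + a_{k−1} ≥ t/2^k.

Introduce a second set of variables b_k, with b₀ = −y_j. Minimize Σ ω_k(a_k − b_k) subject to

a_k − a_{k−1} ≥ −t/2^k,  a_k − b_{k−1} ≥ t/2^k,

b_{k−1} − b_k ≥ −t/2^k,  a_{k−1} − b_k ≥ t/2^k.

Every constraint bounds a difference of potentials, so this is the dual of a flow problem.

A feasible a of the first program gives a feasible (a, −a) of the second. A feasible (a, b) of the second gives a feasible (a − b)/2 of the first. In both directions the second objective is twice the first. Hence (a − b)/2 is the required vector at every optimum.

One flow problem with O(nB) arcs handles all j in a stage, and there are n − 1 stages. ∎

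At any fixed polynomial width that accommodates this construction, the number of rounds needed thus lies between Ω(n/log²n) and O(n).

## CHAPTER FIVE: Historical Notes and Discussion

### 5 - 1 On the Lower Bound

The closest result on formulations that we know is that of Fiorini and Pashkovich [9]. They proved exponential lower bounds for *uncapacitated* flow formulations. The bounds of Fiorini, Massar, Pokutta, Tiwary and de Wolf [8], and of Rothvoss [17], hold for all linear formulations, so they cannot separate flows from general linear programs.

Corollary 4 - 2 gives such a separation. It allows capacities, arbitrary totally unimodular matrices, and Minkowski differences. Hertrich and Loho [13] introduced Minkowski differences as *virtual* extended formulations. For constructions with unrestricted matrices, see [24].

The closest result on computation is Mulmuley's [15]. He showed that flow problems have no fast parallel algorithm in a model without bit operations. Theorem 4 - 3 shows that linear programming stays hard in such a model even when flow problems are solved in a single step. His bound is stronger in one respect: it holds for inputs of polynomial bit length.

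On the positive side, Itai [14] reduced linear programming to two-commodity flow, whose matrices are not totally unimodular. Vichik and Borrelli [23] solve linear programs with circuits containing negative resistances. Scellier and Mishra [18] obtain universal approximation with resistors, diodes and amplifiers.

### 5 - 2 Concerning the Method

Shrinking a face in logarithmically many rounds, each of which removes short circuits, is the isolation method of Fenner, Gurjar and Thierauf [7]. Gurjar, Thierauf and Vishnoi [12] extended it to polytopes with totally unimodular faces. We use it here to prove a lower bound.

Their count of short circuits does not apply directly. Our weights must lie in the given parametric family, so circuits of identically zero cost can never be removed, and there may be exponentially many of them. Theorem 4 - 1 and the source count deal with this.

Lemma 4 - 3 and its use follow the variable-fixing technique of Tardos [21]. Repeated folding is familiar from Ben-Tal and Nemirovski [4] and from Telgarsky [22]. Splitting Seymour's decomposition at a central piece was used by Aprile and Fiorini [3].

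### 5 - 3 Conclusion

Our results concern exact answers for all real parameters. Some such restriction is necessary. Maximum flow is P-complete [11], so a reduction that may read the bits of a rational input can encode any polynomial-time decision in one flow problem. Networks with resistors, which correspond to quadratic costs, are also outside the theorem.

We have not optimized the exponent 1/8. We do not know whether Theorem 4 - 3 survives calls to nonbipartite matching, or to programs with bounded subdeterminants.

## APPENDIX A: Properties of the Folding Program

*Proof of Lemma 3 - 1:* Let z* be the output of the procedure. For any vector z, put e_g = z_g − |α_g(z)| and δ_g = z_g − z*_g. Then

|δ_g − e_g| ≤ 3 max_{k<g} |δ_k|.

By induction, |δ_g − e_g| ≤ Σ_{k<g} 3^{g−k}|e_k|. Since Σ_{r≥1}(3/8)^r = 3/5,

|Σ_g 8^{N−g}δ_g − Σ_g 8^{N−g}e_g| ≤ (3/5) Σ_g 8^{N−g}|e_g|. (A - 1)

A feasible z has e ≥ 0. Its cost therefore exceeds that of z* unless e = 0, in which case z = z*. ∎

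For σ ∈ {±1}^N, define z recursively by z_g = σ_g α_g(z), and let v_σ(θ) be its cost. This is a linear form with integer coefficients of size 2^{O(N)}. Here e ≤ 0, so (A - 1) gives v_σ ≤ v. Equality holds for the signs that occur in the procedure. Hence v = max_σ v_σ, as used in Corollary 4 - 3.

**Lemma A - 1:** Let b ≥ 1, let q be odd with 0 < q < 2^b, and suppose |2^b y − qt| ≤ t. Then b applications of y ← |2y − t| produce |2^b y − qt|.

*Proof:* The case b = 1 is immediate. For b > 1, the number q′ = |q − 2^{b−1}| is odd and lies strictly between 0 and 2^{b−1}. In the identity

2^{b−1}(2y − t) = (q − 2^{b−1})t + (2^b y − qt),

the first term on the right is at least as large in absolute value as the second. So y′ = |2y − t| satisfies

2^{b−1}y′ − q′t = ±(2^b y − qt),

and induction applies. ∎

*Proof of Lemma 3 - 2:* Fix a table, and consider the cone t₁ ≥ … ≥ t_{n−1} ≥ |t_n|. By (3 - 1),

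u_{ij} = (q_ij t_i + u_{i+1,j})/2^B.

Downward induction on i shows that |u_{i+1,j}| ≤ t_i and 0 ≤ u_{ij} ≤ t_i for all i < j.

By Lemma A - 1, stage i turns u_{ij} into |u_{i+1,j}|. This equals u_{i+1,j} except possibly in the last stage. Hence f = |t_n| on the cone.

A point of Z_{n−1} is interior to such a cone and has t_n = 0. So f has a convex corner there.

The function v − f is convex, since by the proof of Lemma 3 - 1 it is the optimal value of the program with z_N omitted. Adding a convex function cannot remove a convex corner. Thus v is not differentiable there either. ∎

*Proof of Lemma 3 - 3:* Take θ⁰ ∈ U ∩ Z_k and a table for it. Keep the first k rows of the table. The forms

t₁, …, t_k, u_{k+1,k+1}, …, u_{k+1,n}

are coordinates, and the last n − k of them vanish at θ⁰.

In p, substitute u_{k+1,k+1} = t and u_{k+1,j} = r_j t for j > k + 1. The image of this substitution contains an open set. The resulting polynomial in (t₁, …, t_k, t, r) is therefore nonzero. Its degree in each r_j is less than 2^{B−1}.

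There are 2^{B−1} odd integers between 0 and 2^B. We can therefore fix r_j = q_{k+1,j}/2^B, for suitable such integers, so that the polynomial in (t₁, …, t_k, t) remains nonzero. Take these integers as row k + 1 of the table.

Choose a point where this polynomial does not vanish, with (t₁, …, t_k) close to its value at θ⁰ and t small and positive. The corresponding θ lies in U. It satisfies t₁ > … > t_{k+1} > 0 and u_{k+2,j} = 0 for all j ≥ k + 2. Hence it lies in Z_{k+1}. ∎

## APPENDIX B: A Theorem on Regular Subspaces

Two published results are needed.

**Theorem B - 1** (Seymour [20], in the tree form of Dinitz and Kortsarz [6]; see also [10]): Let K ⊂ R^m be regular. There is a totally unimodular matrix with m *original* columns and some nonzero *auxiliary* columns, such that the submatrix A of original columns has kernel K. The columns can be assigned to the nodes of a tree so that:

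1) Each original column belongs to one node. Each auxiliary column belongs to the two ends of one edge.
2) An edge carries no auxiliary column, one such column, or three pairwise nonparallel ones spanning a plane.
3) The spans of the columns on the two sides of an edge meet exactly in the span of its auxiliary columns.
4) The columns at each node form a matroid that is graphic, cographic, or of rank at most five.

The cited papers state this in terms of sums of matroids. The form above results from retaining the shared elements in each sum. The sums then become generalized parallel connections along the empty set, a point or a triangle, which preserve regularity. A regular matroid determines its regular subspace up to the signs of the coordinates [16], so the representation can be chosen to extend the given one.

**Theorem B - 2** (Abraham and Neiman [2]): A connected graph with k edges and positive edge lengths has a random spanning tree with the following property. For every edge, the expected length of the tree path joining its ends is O(log²(2k)) times the length of that edge.

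Their bound is sharper than we need.

**Lemma B - 1:** Consider a matroid with at most 3m elements that is graphic, cographic, or of rank at most five. Give each element e positive weights κ_e and λ_e. Then some basis has fundamental circuits C_e satisfying

Σ_{e nonbasic} κ_e λ(C_e) ≤ ρ Σ_e κ_e λ_e,  where ρ = O(log²(2m)).

*Proof:* In the graphic case, apply Theorem B - 2 to each component with lengths λ, and take expectations.

In the cographic case, the bases are the complements of spanning forests. The fundamental circuit of a forest edge e consists of e and the edges whose forest paths use e. The left side therefore equals

Σ_{e in the forest} κ_e λ_e + Σ_{e′ outside it} λ_{e′} κ(forest path of e′).

Apply Theorem B - 2 with lengths κ.

In rank at most five, take a basis of least λ-weight. Each member of C_e then has weight at most λ_e, so λ(C_e) ≤ 6λ_e. ∎

**Lemma B - 2:** In a totally unimodular matrix, let the nonzero column A_a lie in the span of a set G of other columns. Then there are an integer vector ξ^a on G and a nonempty set D_a ⊂ G such that:

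1) Σ_{e∈G} ξ^a_e A_e = A_a;
2) the columns of G \ D_a do not span A_a;
3) ‖ξ^a‖₁ · |D_a| ≤ |G|.

*Proof:* Choose ξ^a satisfying (1) with the least norm λ = ‖ξ^a‖₁. It can be taken integral by (R3). Duality gives a vector π with ⟨π, A_a⟩ = λ and |⟨π, A_e⟩| ≤ 1 for all e ∈ G.

Now minimize Σ_{e∈G}|⟨π′, A_e⟩| subject to ⟨π′, A_a⟩ = 1. The choice π′ = π/λ shows that the minimum is at most |G|/λ. By (R3) there is an integer minimizer π′. Let D_a be the set of e ∈ G with ⟨π′, A_e⟩ ≠ 0. ∎

**Lemma B - 3:** In a totally unimodular matrix, let three pairwise nonparallel columns span a plane. The intersection of this plane with the span of any set of columns is spanned by those of the three that it contains.

*Proof:* The only case to exclude is an intersection that is a line containing none of the three. Express a nonzero vector of this line in a basis chosen from the given set. Select a basis column with nonzero coefficient, and factor out the span of the other basis columns.

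The plane maps injectively to the quotient, and the selected column becomes a fourth direction in it. This is the minor U_{2,4}, which a regular matroid cannot have. ∎

*Proof of Theorem 4 - 1:* Fix ρ as in Lemma B - 1, and fix ℓ > 0. Let K be a regular subspace on m′ ≤ m coordinates, and suppose φ vanishes on its integer vectors of norm at most ℓ. We show by induction on m′ that the set F can be chosen with

|F| ≤ 3ρm′(1 + log m′)/ℓ. (B - 1)

Taking ℓ ≥ 6ρ log(2m) then proves the theorem. For m′ = 0 we take F empty.

*Step 1) The branches.* In the tree of Theorem B - 1, choose a central node such that each branch hanging from it contains at most m′/2 original columns. Let E₀ be the set of original columns at the center, and E_i the set in branch i. Let T_i be the set of auxiliary columns joining that branch to the center.

Apply the induction hypothesis to each K[E_i]. This gives sets F_i ⊂ E_i such that φ vanishes on K[G_i], where G_i = E_i \ F_i. Moreover,

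Σ_i |F_i| ≤ 3ρm′(log m′)/ℓ.

*Step 2) The center.* Let H consist of E₀ and, for each i, those a ∈ T_i whose columns are spanned by G_i.

For each such a, take ξ^a and D_a from Lemma B - 2 with G = G_i. Put λ_a = ‖ξ^a‖₁ and κ_a = |D_a|. For e ∈ E₀, let ξ^e be the unit vector, and put D_e = {e} and λ_e = κ_e = 1. Then

Σ_{e∈H} κ_e λ_e ≤ 3m′.

A linear dependence β among the columns of H lifts to a vector

Λβ = Σ_{e∈H} β_e ξ^e ∈ K.

Choose a basis of H by Lemma B - 1. Let J be the set of nonbasic e with λ(C_e) > ℓ. Then κ(J) ≤ 3ρm′/ℓ.

The dependence belonging to a fundamental circuit has entries 0, ±1. For nonbasic e ∉ J, its lift is thus an integer vector of norm at most ℓ, on which φ vanishes. Every dependence that vanishes on J is a combination of these. Hence

φ(Λβ) = 0 whenever β vanishes on J. (B - 2)

Let F be the union of all the F_i and of the sets D_e for e ∈ J. It satisfies (B - 1).

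*Step 3) Verification.* Let ξ ∈ K vanish on F, and let ξ_(i) be its part on E_i. By (3) of Theorem B - 1, the vector Aξ_(i) lies in the span of T_i. It also lies in the span of the columns of G_i \ F.

By Lemma B - 3, or trivially if |T_i| ≤ 1, we can write

Aξ_(i) = Σ_{a∈T_i} β_a A_a,

using only columns A_a that are spanned by G_i \ F. These columns belong to H. None belongs to J, because D_a ⊂ F for a ∈ J.

Put β_e = ξ_e for e ∈ E₀. Then β is a dependence among the columns of H that vanishes on J. By (B - 2), φ(Λβ) = 0.

Finally, ξ − Λβ is a sum of vectors from the spaces K[G_i], on which φ vanishes. Therefore φ(ξ) = 0. ∎

## BIBLIOGRAPHY

1. J. B. Dennis, *Mathematical Programming and Electrical Networks*, doctoral thesis, M.I.T., 1958.
2. I. Abraham and O. Neiman, "Using petal-decompositions to build a low stretch spanning tree," *SIAM J. Comput.* 48 (2019).
3. M. Aprile and S. Fiorini, "Regular matroids have polynomial extension complexity," *Math. Oper. Res.* 47 (2022).
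4. A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.* 26 (2001).
5. P. Chervet, R. Grappe and L.-H. Robert, "Box-total dual integrality, box-integrality, and equimodular matrices," *Math. Program.* 188 (2021).
6. M. Dinitz and G. Kortsarz, "Matroid secretary for regular and decomposable matroids," *SIAM J. Comput.* 43 (2014).
7. S. Fenner, R. Gurjar and T. Thierauf, "Bipartite perfect matching is in quasi-NC," STOC 2016.
8. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization," *J. ACM* 62 (2015).
9. S. Fiorini and K. Pashkovich, "Uncapacitated flow-based extended formulations," *Math. Program.* 153 (2015).
10. F. Fomin, P. Golovach, D. Lokshtanov and S. Saurabh, "Spanning circuits in regular matroids," *ACM Trans. Algorithms* 15 (2019).
11. L. Goldschlager, R. Shaw and J. Staples, "The maximum flow problem is log space complete for P," *Theoret. Comput. Sci.* 21 (1982).
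12. R. Gurjar, T. Thierauf and N. Vishnoi, "Isolating a vertex via lattices: polytopes with totally unimodular faces," *SIAM J. Comput.* 50 (2021).
13. C. Hertrich and G. Loho, "Neural networks and (virtual) extended formulations," arXiv:2411.03006.
14. A. Itai, "Two-commodity flow," *J. ACM* 25 (1978).
15. K. Mulmuley, "Lower bounds in a parallel model without bit operations," *SIAM J. Comput.* 28 (1999).
16. J. Oxley, *Matroid Theory*, 2nd ed., Oxford University Press, 2011.
17. T. Rothvoss, "The matching polytope has exponential extension complexity," *J. ACM* 64 (2017).
18. B. Scellier and S. Mishra, "A universal approximation theorem for nonlinear resistive networks," arXiv:2312.15063.
19. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
20. P. D. Seymour, "Decomposition of regular matroids," *J. Combin. Theory Ser. B* 28 (1980).
21. É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Oper. Res.* 34 (1986).
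22. M. Telgarsky, "Benefits of depth in neural networks," COLT 2016.
23. S. Vichik and F. Borrelli, "A novel method of solving linear programs with an analog circuit," arXiv:1305.0853.
24. "Virtual extended formulations from efficient optimization," arXiv:2612.21167.
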